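# The Long-Run Dynamics of Softmax Policy Gradient under Random Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a continuum of agents who are randomly matched in a symmetric game and learn by softmax policy gradient (PG) with a constant learning rate $\alpha$ and a fixed baseline. We analyse the sampled, discrete-time algorithm itself. In generic potential games, and in all concave ones, we prove that the population approaches the Nash equilibria for *every* learning rate, provided the baseline lies below the payoffs. Individual policies become pure even when the equilibrium is mixed. We then find the exact speed. Suppose the population converges to the fully mixed equilibrium of a strictly stable game, and the baseline differs from the equilibrium payoff. Then its deviation after $t$ rounds is $(\alpha z^*+o(1))/\log t$, for a vector $z^*$ that we identify and that vanishes only if the equilibrium is uniform. Finally, under weak selection with nonvanishing sampling noise, the population follows, in any game and in logarithmic time, a pairwise comparison dynamic that tends to the Smith dynamic. In that regime, convergence extends to all strictly stable games with a fully mixed equilibrium.

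**KEYWORDS:** policy gradient, population games, stochastic dynamics, Smith dynamic

## 1 INTRODUCTION

Evolutionary game theory is a standard tool for predicting what reinforcement learners will do. One usually replaces each random update by its expectation and studies the resulting mean dynamics. For softmax policy gradient (PG), also called REINFORCE [20], this gives a variant of the replicator dynamics, under which a fully mixed evolutionarily stable strategy is asymptotically stable [1].

Leung, Hu and Leung [14] showed that such predictions can be inaccurate. They model PG by a diffusion and analyse it under self-play. They also simulate a randomly matched population, whose average policy in the Hawk–Dove game stays visibly away from the Nash equilibrium. They attribute this to the payoff variance affecting the equilibrium of the system. The experiment raises three questions. Does a population of PG learners reach Nash equilibrium at all? How fast? Which evolutionary dynamic does it follow?

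We address all three for a continuum of agents, without a diffusion approximation.

1. In generic potential games and in concave potential games, with a baseline below the payoffs, the population approaches Nash equilibrium at every constant learning rate (Theorem 4.1).
2. In a strictly stable game, convergence to a fully mixed, non-uniform equilibrium has rate exactly $1/\log t$ whenever the baseline differs from the equilibrium payoff. We compute the constant (Theorem 4.2). In the continuum model, the Hawk–Dove discrepancy is therefore an extremely slow transient.
3. Under weak selection, meaning that payoff differences are small relative to the sampling noise, the population follows an explicit dynamic in logarithmic time. This dynamic tends to the Smith dynamic rather than the replicator dynamics (Theorem 4.3). It yields convergence in strictly stable games with a fully mixed equilibrium, whether or not they have a potential (Theorem 4.4).

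The mechanism is as follows. After $t$ rounds, a typical agent deviates from its favourite action with probability of order $1/t$. A lucky run of such deviations can still make it switch. The switching rate is governed by payoff differences, and is not proportional to the number of agents already using the new action. Noise alone would spread the agents evenly over the actions. Resisting it takes payoff differences of order $1/\log t$.

## 2 RELATED RESEARCH

**Learning Dynamics.** The link between reinforcement learning and the replicator dynamics goes back to Börgers and Sarin [2]. In market entry games, Duffy and Hopkins [7] show that learners sort into pure strategies, and Bou Dagher et al. [3] study aggregate learning and sorting in a PDE model. Large learning rates can destroy convergence: multiplicative weights becomes chaotic even in two-route nonatomic congestion games [6].

**Learning Dynamics of Policy Gradient.** The mean dynamics of PG are studied in [1, 19]. Leonardos et al. [13] give guarantees in Markov potential games for small steps. The closest work is [14], together with its extension to partner selection [16], which proves that the Fokker–Planck model has a stationary measure. Neither gives a convergence theorem or a rate for a stochastic population at a mixed equilibrium. Bouteiller et al. [4] observe in simulations that gradient learners in Hawk–Dove split into nearly pure types in the Nash proportions.

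**Policy Gradient in Bandits.** Mei et al. [15] prove that a single agent converges at any learning rate. Diffusion models are analysed in [10, 12]. We use the identity $e^{-y_k}\pi_k=1/\sum_l e^{y_l}$, as Jia and Ouyang [10] do, and the function in our Lemma A.3 resembles their product Lyapunov function. These works assume stationary rewards. Here the learners generate the rewards, and the reward gaps vanish at a fully mixed equilibrium.

## 3 PRELIMINARIES

Let $\mathcal P$ be the simplex on $d\ge2$ actions and $\mathcal T=\{z\in\mathbb R^d:\sum_kz_k=0\}$. We write $e_k$ for the basis vectors, $x(S)=\sum_{k\in S}x_k$, and $\operatorname{osc}(x)=\max_kx_k-\min_kx_k$.

### 3.1 Symmetric Games

A game is a matrix $A\in\mathbb R^{d\times d}$. Action $k$ earns $(Ax)_k$ against $x\in\mathcal P$. The set $\mathrm{NE}$ of Nash equilibria consists of the $x$ supported on maximizers of $Ax$.

Following [17], the game is *stable* if $z^\top Az\le0$ on $\mathcal T$. It is *strictly stable* if the inequality is strict for $z\ne0$, and then the equilibrium is unique. It is a *potential game* if the form $z^\top Az'$ is symmetric on $\mathcal T$. In that case there is a function $\Phi$ on $\mathcal P$ with

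$$\Phi(x')-\Phi(x)=\tfrac12(x'-x)^\top A(x+x'). \tag{1}$$

**Definition 3.1.** A potential game is *regular* if the following holds for every partition of the actions into blocks: whenever $z$ sums to zero on each block and $Az$ is constant on each block, $Az$ is constant.

Such a $z$ lies in the kernel of the form restricted to the vectors with zero block sums. Hence regularity fails only on a proper algebraic set of potential games. Since $z^\top Az=0$, every stable potential game (one with concave $\Phi$) is regular. This includes congestion games with affine nondecreasing costs. Every two-action game is also a regular potential game.

### 3.2 Policy Gradient under Random Matching

A representative agent has parameters $y_t\in\mathbb R^d$ and policy $\pi_{t,k}=e^{y_{t,k}}/\sum_le^{y_{t,l}}$. The *population state* is $\phi_t=\mathbb E\pi_t$. In round $t$ the agent draws $I_t\sim\pi_t$, its opponent independently draws $J_t\sim\phi_t$, and

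$$y_{t+1}=y_t+X_t(e_{I_t}-\pi_t),\qquad X_t=\alpha(A_{I_tJ_t}+w_t-b). \tag{2}$$

Here $\alpha>0$ is the learning rate and $b$ is the baseline. The reward noise $w_t$ is i.i.d., independent of the other draws, bounded and centred. It may be zero, as in [14].

The initial vector $y_0$ is bounded and may be random. The sum of the parameters is conserved, and we normalize it to zero. We measure the distance from a pure policy by $\epsilon_t=1-\max_k\pi_{t,k}$. All our results concern the infinite-population model (2).

## 4 THE LONG-RUN DYNAMICS OF POLICY GRADIENT

We treat convergence, then its rate, then the limiting dynamic. Complete proofs are in the appendices.

### 4.1 Convergence of PG at Any Learning Rate

**Theorem 4.1.** *Let $A$ be a regular potential game, and assume*

$$\mathbb P(A_{ij}+w_0>b)>0\quad\text{for all }i,j. \tag{P}$$

*Then, for every $\alpha>0$ and every initial distribution,*

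$$\operatorname{dist}(\phi_t,\mathrm{NE})\to0\qquad\text{and}\qquad\mathbb E\epsilon_t\to0.$$

*The payoff differences $(A\phi_t)_j-(A\phi_t)_i$ converge. For a strictly stable two-action game with a fully mixed equilibrium $\phi^*$, condition (P) may be replaced by $b<\phi^{*\top}A\phi^*$.*

Condition (P) holds if $b<\min_{ij}A_{ij}$, for example with positive payoffs and no baseline. In generic games the payoff differences determine $\phi_t$, which then converges to a single equilibrium. A mixed equilibrium is realized as a mixture of nearly pure agents.

### 4.2 The Exact Rate of Convergence

Let $\phi^*$ be a fully mixed equilibrium with payoff $u^*=\phi^{*\top}A\phi^*\ne b$. Put $\sigma_k^2=\sum_j\phi_j^*\,\mathbb E(A_{kj}+w_0-b)^2$, which is positive, and define

$$q_{ij}(u)=\left(\int_0^1\exp\Big(-2u\Big[\frac{\min(x,1/2)}{\sigma_j^2}+\frac{(x-1/2)_+}{\sigma_i^2}\Big]\Big)dx\right)^{-1}.$$

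**Theorem 4.2.** *Let $A$ be strictly stable with a fully mixed equilibrium $\phi^*$, and let $b\ne u^*$. There is a unique $z^*\in\mathcal T$ such that $g=Az^*$ satisfies*

$$\sum_{i\ne j}\phi_i^*q_{ij}(g_j-g_i)=\sum_{i\ne j}\phi_j^*q_{ji}(g_i-g_j)\quad\text{for all }j. \tag{3}$$

*It is zero if and only if $\phi^*$ is uniform. For every $\alpha>0$, if $\phi_t\to\phi^*$, then*

$$\phi_t=\phi^*+\frac{\alpha z^*+o(1)}{\log t}. \tag{4}$$

*In particular, (4) holds for every $\alpha>0$ if $A$ is also a potential game and $b<\min_{ij}A_{ij}$.*

The identity $q_{ij}(u)/q_{ji}(-u)=\exp(u(\sigma_i^{-2}+\sigma_j^{-2}))$ solves (3) in two cases. If all $\sigma_k$ equal $\sigma$, then $g_k=\frac12\sigma^2\log\phi^*_k$ up to a constant. If $d=2$, then

$$g_1-g_2=\frac{\log(\phi_1^*/\phi_2^*)}{\sigma_1^{-2}+\sigma_2^{-2}}. \tag{5}$$

The mean dynamics are linearly stable at $\phi^*$ and approach it exponentially fast from nearby. When (4) holds with $z^*\neq0$, the actual population needs $\exp((\alpha|z^*|+o(1))/\varepsilon)$ rounds to come and stay within distance $\varepsilon$.

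### 4.3 The Evolutionary Dynamic under Weak Selection

Let the agents play $\beta A$, where $A$ is any game and $\beta>0$ is small. Keep $\alpha$, $b$, the noise and the initial distribution fixed. Assume $\sigma^2:=b^2+\mathbb Ew_0^2>0$, and put $\theta=2\beta/(\alpha\sigma^2)$. Consider

$$\frac{dx}{ds}=F_s(x):=\frac1d\sum_{i\ne j}x_i\,\psi_s\big((Ax)_j-(Ax)_i\big)(e_j-e_i),\qquad\psi_s(u)=\frac u{1-e^{-su}}, \tag{6}$$

with $\psi_s(0)=1/s$. The function $\psi_s$ has the form of Kimura's fixation rate [11]. Since $0\le\psi_s(u)-u_+\le1/s$, the field $F_s$ tends to that of the *Smith dynamic* [18], in which agents switch at a rate proportional to the positive part of the payoff gain.

**Theorem 4.3.** *In this setting:*

*i. For all $s_0,S,\varepsilon>0$ and all sufficiently small $\beta$, the following holds for every $t_0$ with $\theta\log t_0\ge s_0$. If $x$ solves (6) with $x(\theta\log t_0)=\phi_{t_0}$, then $|\phi_t-x(\theta\log t)|\le\varepsilon$ whenever $0\le\theta\log(t/t_0)\le S$.*

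*ii. Equation (6) has exactly one solution $x:(0,\infty)\to\mathcal P$, and $x(0+)$ is uniform. For every $s>0$, $\phi_{\lfloor e^{s/\theta}\rfloor}\to x(s)$ as $\beta\to0$.*

**Theorem 4.4.** *In the same setting:*

*i. If $A$ is stable, then $\limsup_{t\to\infty}\operatorname{dist}(\phi_t,\mathrm{NE})\to0$ as $\beta\to0$.*

*ii. If $A$ is strictly stable with a fully mixed equilibrium $\phi^*$, then $\phi_t\to\phi^*$ for every sufficiently small fixed $\beta$. If also $b\neq0$, then (4) holds for the game $\beta A$.*

## 5 EXAMPLES

**Hawk–Dove.** The experiment in [14] uses $A=\begin{pmatrix}-2&2\\0&1\end{pmatrix}$, $b=0$ and no reward noise. Here $\phi^*=(1/3,2/3)$, $u^*=2/3$, $\sigma_H^2=4$ and $\sigma_D^2=2/3$. The last clause of Theorem 4.1 gives convergence. Since $(Az)_H-(Az)_D=-3z_H$ on $\mathcal T$, equations (4) and (5) give, for every learning rate,

$$\phi_{t,H}=\frac13+\frac{4\alpha\log2}{21\log t}+o\Big(\frac1{\log t}\Big).$$

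The second moments of the rewards do create a bias, as suggested in [14], but they do not move the limit.

**Rock–Paper–Scissors.** These games have no potential. The good version is strictly stable, so the population converges under weak selection by Theorem 4.4(ii). The standard version is stable. By Theorem 4.4(i), the population ends up arbitrarily close to equilibrium as $\beta\to0$, although the replicator dynamics cycle.

## 6 CONCLUSIONS

Under the assumptions above, sampling noise makes each PG learner nearly deterministic, and the population still finds Nash equilibrium. The noise determines both the speed of convergence and the evolutionary dynamic that is followed. We have not proved convergence in games without a potential beyond weak selection. Adaptive baselines, and the long-run behaviour of a population of fixed finite size, are also outside our results.

## REFERENCES

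[1] M. Bernasconi, F. Cacciamani, S. Fioravanti, N. Gatti, F. Trovò. 2025. The evolutionary dynamics of soft-max policy gradient in multi-agent settings. *Theor. Comput. Sci.* 1027, 115011.

[2] T. Börgers, R. Sarin. 1997. Learning through reinforcement and replicator dynamics. *J. Econ. Theory* 77.

[3] E. Bou Dagher, M. Perepelitsa, E. Zatorska. 2026. On a PDE model for learning in stochastic market entry games. arXiv:2603.06514.

[4] Y. Bouteiller, K. Soma, G. Beltrame. 2024. Evolution of societies via reinforcement learning. arXiv:2410.17466.

[5] L. Chaumont, A. Kyprianou, J. C. Pardo, V. Rivero. 2012. Fluctuation theory and exit systems for positive self-similar Markov processes. *Ann. Probab.* 40, 245–279.

[6] T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. 2020. The route to chaos in routing games: When is price of anarchy too optimistic? *NeurIPS*.

[7] J. Duffy, E. Hopkins. 2005. Learning, information, and sorting in market entry games: theory and evidence. *Games Econ. Behav.* 51.

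[8] S. Ethier, T. Kurtz. 1986. *Markov Processes: Characterization and Convergence*. Wiley.

[9] J. Hofbauer, W. Sandholm. 2009. Stable games and their dynamics. *J. Econ. Theory* 144.

[10] Y. Jia, D. Ouyang. 2026. Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment. arXiv:2607.29593.

[11] M. Kimura. 1962. On the probability of fixation of mutant genes in a population. *Genetics* 47.

[12] T. Lattimore. 2026. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.

[13] S. Leonardos, W. Overman, I. Panageas, G. Piliouras. 2021. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969.

[14] C.-w. Leung, S. Hu, H.-f. Leung. 2024. The stochastic evolutionary dynamics of softmax policy gradient in games. *AAMAS*, 1101–1109.

[15] J. Mei et al. 2024. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*.

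[16] B. Russell, C.-w. Leung, P. Turrini. 2026. The dynamics of policy gradient in social dilemmas with partner selection. arXiv:2605.18185.

[17] W. Sandholm. 2010. *Population Games and Evolutionary Dynamics*. MIT Press.

[18] M. J. Smith. 1984. The stability of a dynamic model of traffic assignment. *Transportation Science* 18.

[19] S. Srinivasan et al. 2018. Actor-critic policy optimization in partially observable multiagent environments. *NeurIPS*.

[20] R. Williams. 1992. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.

## A BASIC ESTIMATES

The sequence $\phi_t$ is deterministic, so one agent faces a bandit with time-varying reward laws that it cannot influence. Let $m_{t,k}$ and $v_{t,k}$ be the mean and second moment of $X_t$ given $I_t=k$, and let $|X_t|\le B$. We use two conditions, with positive constants $v_0,x_0,p_0$:

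$$\text{(N)}\quad v_{t,k}\ge v_0,\qquad\qquad\text{(P′)}\quad\mathbb P(X_t\ge x_0\mid I_t=k)\ge p_0.$$

Clearly (P) implies (P′), which implies (N).

Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but never on the time or the state. We write $f\asymp f'$ for $cf\le f'\le Cf$. We often drop $t$, and write $\Delta$ for a one-step increment and $\mathbb E_t$ for conditional expectation. The *leader* $\Lambda$ is the first action with the largest parameter. A set $S$ *has margin* $g$ if $m_k\ge m_l+g$ for all $k\in S$ and $l\notin S$.

From (2),

$$\mathbb E_t\Delta y(S)=\sum_{k\in S,\,l\notin S}\pi_k\pi_l(m_k-m_l),\qquad\mathbb E_t|\Delta y(S)|\le2B\pi(S)\pi(S^c), \tag{7}$$

$$\mathbb E_t(\Delta y_j)^2=\pi_j(1-\pi_j)^2v_j+\pi_j^2\sum_{k\ne j}\pi_kv_k. \tag{8}$$

Thus $\mathbb E_t|\Delta y|\le C\epsilon$. With $Z=\sum_ke^{y_k}$ and $M=\sum_ke^{-y_k}$, we also get $\mathbb E_t|\Delta M|\le C/Z$. No probability changes by a factor of more than $e^{2B}$ in one step.

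We often use the following consequence of Taylor's formula. If $|\Delta f|\le C$, $\mathbb E_t\Delta f\ge c\chi$ and $\mathbb E_t|\Delta f|\le C\chi$, then for all small $\gamma>0$,

$$\mathbb E_t\Delta e^{-\gamma f}\le-\tfrac12c\gamma\chi e^{-\gamma f}. \tag{9}$$

**Lemma A.1.** *Assume (N). For a small fixed $\lambda>0$, let*

$$V^i=e^{y_i}\Big(\sum_{k\ne i}e^{\lambda y_k}\Big)^{-1/\lambda},\qquad V=\max_iV^i.$$

*Then $V=V^\Lambda\asymp1/\epsilon$, $\mathbb E_t|\Delta V|+\mathbb E_t|\Delta V^i|\le C$ and $\mathbb E_t(\Delta V)^2\le CV$. For each $i$ there are bounded Lipschitz functions $f_k(y)$ such that, whenever $i$ leads,*

$$\mathbb E_t\Delta V\ge\mathbb E_t\Delta V^i\ge c_0+\sum_{k\ne i}f_k(y)(m_i-m_k),\qquad0\le f_k\le2V\pi_k. \tag{10}$$

*Proof.* The first claims follow from $V^i\asymp\pi_i/(1-\pi_i)$, the Lipschitz continuity of $\log V^i$, and (7).

The gradient of $\log V^i$ is $a=e_i-p$, where $p$ is the probability vector on $k\ne i$ proportional to $e^{\lambda y_k}$. Moreover $\Delta\log V^i=a^\top\Delta y+O(\lambda|\Delta y|^2)$. If $i$ leads, then

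$$\mathbb E_t(a^\top\Delta y)^2\ge v_0\sum_{k<l}\pi_k\pi_l(a_k-a_l)^2\ge v_0\epsilon/d.$$

Since $e^x\ge1+x+cx^2$ for $|x|\le2B$, we obtain

$$\mathbb E_t\Delta V^i/V^i\ge a^\top\mathbb E_t\Delta y+(c-C\lambda)\epsilon,$$

with $c,C$ independent of $\lambda\le1$. Fix $\lambda<c/C$. By (7), $V^ia^\top\mathbb E_t\Delta y=\sum_kf_k(m_i-m_k)$ with $f_k=V^i\pi_k(\pi_i+p_k-p^\top\pi)$. These functions are bounded and Lipschitz because $V^i\pi_k\le1$. They are nonnegative when $i$ leads. ∎

Fix $\delta_0>0$ so small that $\delta_0\sum_kf_k\le c_0/4$. An interval of times has the *escape property* if

$$\mathbb P(V_{s+n}\ge cn\mid y_s)\ge c$$

for all $s<s+n$ in it and every value of $y_s$. As $V$ is bounded below, only large $n$ matter.

**Lemma A.2.** *Assume (N). If $[t_*,t]$ has the escape property, then $\mathbb P((t-t_*)\epsilon_t\ge e^x)\le Ce^{-c\sqrt x}$ for all $x\ge0$.*

*Proof.* Fix an integer $T\ge1$. The function $G(n)=\sup_y\mathbb P(V_t\le T\mid y_{t-n}=y)$ is nonincreasing.

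Let $n\ge T$ and let $K$ be a large integer with $Kn\le t-t_*$. From any state at time $t-Kn$, we have $V_{t-n}\ge c(K-1)n$ with probability at least $c$. A subsequent fall to $T$ has probability at most $C/K$, because $\mathbb E_t|\Delta V|\le C$. Hence

$$G(Kn)\le(1-c)G(n)+C/K.$$

Iterating $r$ times with $K=2^r$ gives $G(2^{r^2}T)\le Ce^{-cr}$. We may assume $e^x\le t-t_*$, since otherwise the event is empty. Take $T=\lceil C(t-t_*)e^{-x}\rceil$ and the largest admissible $r$, which is of order $\sqrt x$ for large $x$. ∎

**Lemma A.3.** *For all $g,\eta>0$ there is $\eta'>0$ with the following property. If $S$ has margin $g$ on $[s,s')$, where $s'\le\infty$, and $\pi_s(S^c)\le\eta'$, then with probability at least $1-\eta$ we have $\pi_t(S^c)\le\eta$ for all $s\le t\le s'$.*

*Proof.* For $l\notin S$ and $K=8Bd/g$, let

$$f^l=\sum_{k\in S}\log\Big(1+\frac{K\pi_k}{\pi_l}\Big)=y(S)-|S|y_l+\sum_{k\in S}\log\Big(1+\frac{\pi_l}{K\pi_k}\Big)+|S|\log K.$$

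Put $r_k=\pi_l/(\pi_l+K\pi_k)$, so that $r_k\pi_k\le\pi_l/K$. While $\pi(S^c)$ is small, $\mathbb E_t\Delta y_l\le0$. Convexity of $f^l$ in $y$ and (7) then give

$$\mathbb E_t\Delta f^l\ge\sum_{k\in S}(1-r_k)\,\mathbb E_t(\Delta y_k-\Delta y_l)\ge\tfrac g2\pi(S^c)-\tfrac{2Bd}K\pi_l\ge\tfrac g4\pi(S^c).$$

The second expression for $f^l$ shows that $\mathbb E_t|\Delta f^l|\le C\pi(S^c)$. By (9), $\sum_{l\notin S}e^{-\gamma f^l}$ is a supermartingale while $\pi(S^c)$ is small. This function tends to zero if and only if $\pi(S^c)$ does. The maximal inequality completes the proof. ∎

## B PROOF OF THEOREM 4.1

Lemmas B.1–B.3 assume (P′). They show that the population is nearly pure at some time, and remains so while payoffs change little. Lemma B.4 shows that such a population cannot change its payoffs without raising the potential.

A *boost of $k$* is a step with $I=k$ and $X\ge x_0$. It raises every $y_k-y_l$, $l\ne k$, by at least $x_0(1-\pi_k)$. Hence if $\pi_k\ge c$, a bounded run of boosts brings $\pi_k$ as close to one as desired, and such a run has probability bounded below.

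**Lemma B.1.** *Fix $g,\eta>0$ and let $n$ be large. Suppose that $i$ leads at time $s$, that $\pi_{s,k}\ge\eta\max(\epsilon_s,1/n)$, and that $m_k\ge m_i+g$ on $[s,s+n)$. Then $k$ leads at some time in $[s,s+n]$ with probability at least $c$.*

*Proof.* Choose in turn a large $K$, a large integer $R$ and a small $\zeta$. By the remark on boosts, we may assume that $\epsilon_s$ is small relative to these.

Let $N=\lfloor\zeta/\epsilon_s\rfloor\le n/2$. Consider the event that the next $N$ steps consist of $R$ boosts of $k$ and $N-R$ plays of $i$. On it, $\epsilon\le e^{2BR+1}\epsilon_s$ throughout, and the plays of $i$ move each parameter by at most $1/2$ in total. Its probability is therefore at least

$$\binom NR(p_0\eta\epsilon_s/e)^R\,(1-e^{2BR+1}\epsilon_s)^N\ge c.$$

It raises each $y_k-y_l$ by at least $Rx_0/2-1$. Afterwards $i$ still leads, $\pi_k\ge K\pi_l$ for $l\ne i,k$, and $\pi_k=:\pi^0\ge K/n$.

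Now stop when $y_k>y_i$, or when some $y_k-y_l$ has fallen by $\frac12\log K$. Until then, $\pi_l\le\pi_k/\sqrt K$ for $l\ne i,k$. By (7), inequality (9) therefore applies to every $f=y_k-y_l$, $l\neq k$, with $\chi=\pi_k$, $\gamma<1$, and constants independent of $K$. The second way of stopping thus has probability at most $dK^{-\gamma/2}$.

For $l=i$, the supermartingale $e^{-\gamma f}$ starts below $(\pi^0)^{-\gamma}$. It decreases in mean by at least $c(\pi^0/\sqrt K)^{1-\gamma}$ per step. The expected duration is therefore at most $C\sqrt K/\pi^0\le Cn/\sqrt K$. For large $K$, action $k$ leads within $n/2$ further steps with probability at least $1/2$. ∎

**Lemma B.2.** *Let $g=\delta_0/(2d)$, and suppose $\operatorname{osc}(m_{t'}-m_{t_*})\le g$ for $t_*\le t'<t$. Then $\mathbb E\epsilon_t$ is uniformly small if either $t-t_*$ is large or $\mathbb E\epsilon_{t_*}$ is small.*

*Proof.* We prove the escape property on $[t_*,t]$. Lemma A.2 then handles long intervals, and $\epsilon_t\le e^{2B(t-t_*)}\epsilon_{t_*}$ handles short ones.

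Sort the actions by decreasing $m_{t_*,k}$, and cut at every consecutive gap exceeding $2g$. This gives blocks $S_1,S_2,\dots$. Throughout the interval, means differ by at most $\delta_0$ within a block and by at least $g$ between blocks.

We prove the escape estimate from time $s$ by induction on the index $r$ of the block containing the leader. Let $U=S_1\cup\dots\cup S_{r-1}$, which is empty for $r=1$. After boosting the leader a bounded number of times, we may assume by Lemma A.3 that the leader stays in $U\cup S_r$ with probability at least $3/4$.

Stop when $V\ge c_1n$, or $\pi(U)\ge\eta_0\epsilon$, or the leader leaves $U\cup S_r$. For a small constant $\eta_0<1/d$, (10) gives $\mathbb E_t\Delta V\ge c_0/2$ before the stop. The expected duration is thus at most $Cc_1n$. Fix $c_1$ small. With probability at least $1/2$, we then stop within $n/4$ steps with the leader in $U\cup S_r$. For a small $\eta$ chosen below, there are two cases at that time.

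*Case 1: $\pi(U)\ge\eta\max(\epsilon,1/n)$.* Either an action in $U$ already leads, or by Lemma B.1 one does within $n/4$ steps with probability bounded below. Apply the induction hypothesis to the remaining time.

*Case 2: otherwise.* For small $\eta$, the stopping rule forces $V=:V_*\ge c_1n$ and $\pi(U)\le C\eta/n$. Continue until the first time $\tau$ at which $V\le V_*/2$, or $\pi(U)\ge\sqrt\eta/n$, or time $s+n$ is reached.

Before $\tau$ we have $\epsilon\le C/n$. The leader is therefore fixed, and $\sum|\Delta y|$ has mean at most $C$. So the second way of stopping has probability at most $C/\log(1/\eta)$.

By (10), $\mathbb E_t\Delta V\ge-CV\sqrt\eta/n$ before $\tau$. With the moment bounds of Lemma A.1, this gives $\mathbb EV_\tau\ge(1-C\sqrt\eta)V_*$ and $\mathbb EV_\tau^2\le CV_*^2$. The Paley–Zygmund inequality yields $\mathbb P(V_\tau>V_*/2)\ge c$, with $c$ independent of small $\eta$. Choosing $\eta$ small, we obtain $V_{s+n}>c_1n/2$ with probability at least $c/2$. ∎

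**Lemma B.3.** *In every game, $\inf_t\mathbb E\epsilon_t=0$.*

*Proof.* Suppose not. Shift $(\phi_t,\pi_t)_{t\ge0}$ by a time uniform on $\{0,\dots,T\}$, and take a subsequential limit in law as $T\to\infty$. The limit, denoted in the same way, is stationary and has $\mathbb E\epsilon_0>0$.

The transition kernel of $\pi$ extends continuously to $(\phi,\pi)\in\mathcal P^2$. Testing against continuous functions shows that, conditionally on the whole sequence $(\phi_t)$, the limit $(\pi_t)$ is a Markov chain with these kernels. Its support is constant in time, and (P′) still holds.

With positive probability, the support is a given set $S$ with $|S|\ge2$, and a given $i\in S$ maximizes the long-run average of $m_{t,k}$ over $k\in S$. We use Lemma A.1 with action set $S$. Put

$$\tilde m_t=\frac1R\sum_{n<R}m_{t+n},\qquad r_t=\max_{k\in S}(\tilde m_{t,k}-\tilde m_{t,i}),$$

and let $C_*$ bound $\sum_k|f_k|$. By the ergodic theorem, we can fix $R$ so that, on a sub-event of positive probability, the long-run average of $C_*r_t$ is below $c_0/4$. Next fix $K$ much larger than $R$, so that $V^i\ge K$ implies that $i$ leads, and so that $V^i_0<K$ on a further sub-event $\mathcal E$ of positive probability.

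Let $\tau_s$ be the first time from $s$ onwards with $V^i<K$. Kac's lemma states that, for a stationary process, the return time to a set has integral at most one over that set. Summing over the possible last visits before $s$ gives $\mathbb E[\tau_s;\mathcal E]\le2s$. We can therefore fix $((\phi_t),\pi_0)$ in $\mathcal E$ for which every $\tau_s$ has finite conditional mean.

The partial sums of $c_0/2-C_*r_t$ tend to infinity. So there are arbitrarily large $s$ from which all partial sums are nonnegative. For such an $s$, the event $V^i_s\ge a_s$ has positive probability for some $a_s\to\infty$, as one sees by boosting $i$ for $s$ steps. Condition on this event. Optional stopping is valid because $\mathbb E\tau_s<\infty$ and $\mathbb E_t|\Delta V^i|\le C$. It gives

$$K\ge a_s+\mathbb E\sum_{t=s}^{\tau_s-1}\Big[c_0+\sum_kf_k(y_t)(m_{t,i}-m_{t,k})\Big].$$

We can write $m_t-\tilde m_t=G_t-G_{t+1}$ with $|G_t|\le CR$. Also $\mathbb E_t|\Delta f_k|\le C/K$ for $s\le t<\tau_s$. By summation by parts, replacing $m$ by $\tilde m$ costs at most $CR$ plus $CR/K$ per step. Hence

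$$K\ge a_s-CR+\mathbb E\sum_{t=s}^{\tau_s-1}\big(c_0-CR/K-C_*r_t\big)\ge a_s-CR.$$

This is false for large $s$. ∎

Call a sequence $x_0,\dots,x_n$ in $\mathcal P$ *$\eta$-monotone* if:

- consecutive terms are within distance $\eta$; and
- $x_t(S)\ge x_s(S)-\eta$ whenever $s<t$ and, at each of $x_s,\dots,x_t$, every action in $S$ earns at least $\eta$ more than every action outside $S$.

Its *gain* is $\Phi(x_n)-\Phi(x_0)$, and its *displacement* is $\operatorname{osc}(Ax_n-Ax_0)$.

**Lemma B.4.** *In a regular potential game, for every $r>0$ there are $c,\eta>0$ such that every $\eta$-monotone sequence with displacement at least $r$ gains at least $c$.*

*Proof.* Consider payoff vectors modulo constants, with the norm $\operatorname{osc}$. Call a compact set of them *good* if, for sequences whose payoff vectors lie in it, (a) the lemma holds, and (b) every $\eta$-monotone sequence gains at least $-o(1)$, uniformly as $\eta\to0$.

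A compact set is good if each of its points is the centre of a good ball. To see this, take a finite subcover, and cut the sequence each time a small fixed displacement has accumulated. Every piece lies in one of the balls. Each complete piece gains a fixed amount, and the last piece loses $o(1)$.

It remains to show that every vector $u$ is the centre of a good ball. We use downward induction on the number of distinct entries of $u$. Partition the actions into the level sets of $u$. Let $\mathcal B$ be a closed ball around $u$ in which the strict inequalities of $u$ persist. Let $E\subset\mathcal B$ consist of the vectors that are constant on each block. The other points of $\mathcal B$, if any, have more distinct entries. So $\mathcal B_\zeta=\{u'\in\mathcal B:\operatorname{dist}(u',E)\ge\zeta\}$ is good for every $\zeta>0$.

Take an $\eta$-monotone sequence with payoffs in $\mathcal B$. Suppose $Ax_s$ and $Ax_t$ are within $2\zeta$ of $E$, where $s\le t$, and put $z=x_t-x_s$. By (1),

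$$\Phi(x_t)-\Phi(x_s)=\sum_Sa_Sz(S)+O(\zeta),$$

where $S$ ranges over the nonempty proper upper level sets of $u$, and $c\le a_S\le C$. For small $\eta$, each $z(S)\ge-\eta$. Regularity says that the linear conditions "all $z(S)=0$ and $Az$ is constant on blocks" force $\operatorname{osc}(Az)=0$. Hence $\operatorname{osc}(Az)\le C(\sum_S|z(S)|+\zeta)$, and

$$\Phi(x_t)-\Phi(x_s)\ge c\operatorname{osc}(Az)-C(\zeta+\eta). \tag{11}$$

Split the sequence at its first and last terms with payoffs within $2\zeta$ of $E$, if there are any. The outer pieces lie in $\mathcal B_\zeta$, so the total gain is at least $-C\zeta-o(1)$. As $\zeta$ is arbitrary, (b) holds for $\mathcal B$.

For (a), fix $\zeta$ much smaller than $r$. If both endpoints are within $2\zeta$ of $E$, use (11). Otherwise an initial or final piece of displacement at least $\zeta/2$ lies in $\mathcal B_\zeta$ and gains a fixed amount. The rest loses $o(1)$ by (b). ∎

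**Proof of Theorem 4.1.** *Payoffs converge.* Suppose $A\phi_t$ does not converge modulo constants. Then for some $0<r\le\delta_0/(2d\alpha)$ and any $s_0$, all the times

$$s_{n+1}=\min\{t>s_n:\operatorname{osc}(A\phi_t-A\phi_{s_n})\ge r\}$$

are finite. Take $c,\eta$ from Lemma B.4, and an integer $N>(\max\Phi-\min\Phi)/c$.

By Lemma B.3 and $N$ applications of Lemma B.2, we can choose $s_0$ so that $\mathbb E\epsilon_t$ is arbitrarily small throughout $[s_0,s_N]$. Then $\phi_t$ is $\eta$-monotone there. Indeed, $|\Delta\phi_t|\le C\mathbb E\epsilon_t$, and Lemma A.3 applies to the agents with $\pi_s(S^c)\le\eta'$, whose mass is at least $\phi_s(S)-o(1)$. So $\Phi$ rises by $Nc$, which is impossible. Thus the payoff differences converge, and Lemma B.2 gives $\mathbb E\epsilon_t\to0$.

*The limit points are Nash.* Let $S$ be the set of actions that are best in the limit. We may assume $S^c\neq\emptyset$, and $S$ eventually has a fixed positive margin. Apply (9) to $f=y(S)$ with $\gamma\le1/d$. Almost surely, $y_t(S)$ is bounded below and

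$$\sum_t\pi_t(S)\pi_t(S^c)e^{-\gamma y_t(S)}<\infty.$$

Also $1/Z\le\pi(S)e^{-y(S)/|S|}$. On the event $\inf_t\pi_t(S^c)>0$, it follows that $\sum_t1/Z_t<\infty$. Since $\mathbb E_t|\Delta M|\le C/Z$, the sequence $M_t$ is almost surely bounded on that event. The parameters sum to zero, so $Z_t$ is bounded too, a contradiction.

Hence $\liminf\pi_t(S^c)=0$ almost surely, and Lemma A.3 upgrades this to convergence. So $\phi_t(S^c)\to0$, and every limit point of $\phi_t$ is a Nash equilibrium.

*The last clause.* It suffices to verify (P′). Since $b<u^*$, every row of $A$ has an entry above $b$. So we need only show that $\phi_{t,1}$ and $\phi_{t,2}$ are bounded below.

During a maximal stretch of times with $\phi_{t,1}<\phi^*_1/2$, action 1 has a fixed margin, so $e^{-\gamma y_1}$ is a supermartingale by (9). The stretch begins with $\phi_1\ge c$, so a fraction at least $c/2$ of the agents have $\pi_1\ge c/2$. By the maximal inequality, at least half of these keep $\pi_1$ bounded below during the stretch. The same argument applies to action 2. ∎

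## C SWITCHING RATES

Call the environment *mild* if (N) and $\operatorname{osc}(m_t)\le\delta_0$ hold from some time $t_*$ onwards. Here $\delta_0$ is decreased, depending only on $d,B,v_0$, as the next proof requires. Define

$$\xi_{t,k}=y_{t,k}+\frac{\log t}d,\qquad D_t=\max_{k\ne\Lambda_t}|\xi_{t,k}|,\qquad\mu_{ij}(t)=\mathbb E[\xi_{t,j};\Lambda_t=i]\quad(i\ne j).$$

Below, how large $t$ must be depends only on these constants, $t_*$, and the bound on $y_0$.

**Lemma C.1.** *In a mild environment, for large $t$ and all $x\ge0$:*

*i. $\mathbb P(D_t>x)\le Ce^{-c\sqrt x}$ and $\mathbb E\epsilon_t\le Ce^{-c\sqrt{\log t}}$. In particular, $|\mu_{ij}(t)|\le C$.*

*ii. With probability at least $1-C_He^{-c\sqrt x}$, at every $t'\in[t,e^Ht]$, all the numbers $y_{t',k}+(\log t)/d$ are at least $-x$, and at most two of them exceed $x$.*

*Proof.* We use three Lyapunov functions.

*Purity.* Lemma A.1 gives $\mathbb E_sV_{s+n}\ge V_s+c_0n/2$ and $\mathbb E_sV_{s+n}^2\le C(V_s+n)^2$. The Paley–Zygmund inequality yields the escape property. By Lemma A.2, $\mathbb P(t\epsilon_t\ge e^x)\le Ce^{-c\sqrt x}$, which also bounds $\mathbb E\epsilon_t$.

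*The smallest parameter.* Let

$$N=\sum_ke^{y_k/d},\qquad W=2dM^d-M^{d-1+1/d}N.$$

Since $e^{y_k}=\prod_{l\ne k}e^{-y_l}\le M^{d-1}$, we have $W\asymp M^d$. By (7) and (8), $\mathbb E_t\Delta N\ge cN\epsilon$ for small $\delta_0$. Therefore

$$\mathbb E_t\Delta W\le CM^{d-1}/Z-cM^{d-1+1/d}N\epsilon.$$

Order the parameters as $y_{(1)}\ge\dots\ge y_{(d)}$, and let $a=\sum_{k\ge2}(y_{(k)}-y_{(d)})\ge0$. Then $M^{d-1}/Z\asymp e^a$, while

$$M^{d-1+1/d}N\epsilon\asymp e^{a-a/d+y_{(2)}-y_{(d)}}\ge e^{a-a/d+a/(d-1)}.$$

Thus $\mathbb E_t\Delta W\le C$, and $\mathbb EW_t\le Ct$ for large $t$. The maximal inequality gives the lower bound in (ii).

If $\min_k\xi_{t,k}\ge-x$ and $t\epsilon_t\le e^x$, then $\xi_{t,\Lambda}\le\log t+(d-1)x$, and so $D_t\le dx+\log d$. This proves (i).

*The third largest parameter.* For $|S|=3$, let $M_S=\sum_{k\in S}e^{-y_k}$ and $p_k=e^{-y_k}/M_S$. Then $\chi=p_k\pi_k=1/(ZM_S)$ does not depend on $k\in S$. We have

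$$\Delta\log M_S\ge-\sum_{k\in S}p_k\Delta y_k+c\operatorname{Var}_p(\Delta y).$$

The first term has mean at least $-3\delta_0\chi$. Let $j$ and $k$ have the lowest and the middle parameter in $S$, so that $p_j\ge1/3$ and $\pi_k\le1/2$. A play of $k$ changes $y_k-y_j$ by at least $|X|/2$ in absolute value. Hence $\mathbb E_t\operatorname{Var}_p(\Delta y)\ge v_0\chi/12$. Also $\mathbb E_t|\Delta\log M_S|\le C\chi$.

For small $\delta_0$, (9) shows that $M_S^{-\gamma}$ is a supermartingale. If $D_t\le x/2$, then $M_S$ must fall by a factor $3e^{-x/2}$ before all three numbers indexed by $S$ exceed $x$. This has probability at most $Ce^{-\gamma x/2}$. ∎

Given $L>0$ and $\hat v\in[v_0,B^2]^d$, let $\hat v_{ij}(x)$ equal $\hat v_j$ for $x<L/2$ and $\hat v_i$ otherwise. Define

$$K_{ij}(x)=\int_0^x\frac{2\,dx'}{\hat v_{ij}(x')},\qquad\rho_{ij}(u)=\Big(\int_0^Le^{-uK_{ij}(x)}dx\Big)^{-1}.$$

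Then $\rho_{ij}(0)=1/L$ and $0<\rho_{ij}'\le C$, uniformly in $L$. Indeed, $\rho'=\rho^2\int Ke^{-uK}$ and $K(x)\asymp x$. For $uL\ge1$, we have $\rho\asymp u$ and the integral is at most $C/u^2$. For $uL\le1$, we have $\rho'\le CL\rho\le C$.

**Lemma C.2.** *Fix $H$. In a mild environment, let $t_0$ be large, $t_0\le t_1\le e^Ht_0$, $L=\log t_0$ and $h=\log(t_1/t_0)$. Let $1/L\le\delta\le1$ and $0\le\omega\le1$. Suppose that, for $t_0\le t<t_1$,*

$$\operatorname{osc}(m_t)\le\delta,\qquad\operatorname{osc}(m_t-m_{t_0})\le\omega\delta,\qquad|v_t-\hat v|\le\omega.$$

*Put $a_{ij}=h\phi_{t_0,i}/d+\mu_{ij}(t_0)-\mu_{ij}(t_1)$. Then*

$$\phi_{t_1}-\phi_{t_0}=\sum_{i\ne j}\big[\rho_{ij}(m_{t_0,j}-m_{t_0,i})+O(\omega\delta)\big]a_{ij}(e_j-e_i)+O_H(\delta^{3/2}). \tag{12}$$

*Proof.* We may assume $\delta$ is small. Put $\ell=\delta^{-1/2}$ and $Y_{t,k}=y_{t,k}+L/d$, so that $\sum_kY_k=L\ge\ell^2$.

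Call a time *bad* if some $Y_k<-\ell$, or if three coordinates exceed $\ell$. The *exceptional event* is that $[t_0,t_1]$ contains a bad time or $\max(D_{t_0},D_{t_1})>\ell$. By Lemma C.1, its probability is smaller than any power of $\delta$. The same holds for $|\phi_{t,i}-\mathbb P(\Lambda_t=i)|$.

*Switches.* Consider agents with $\Lambda_{t_0}=i$ and $D_{t_0}\le\ell$. Let $\tau$ be the first time that is bad, or has $Y_i\le2\ell$, or equals $t_1$. If $\tau$ is not bad and $Y_{\tau,i}\le2\ell$, then $Y_{\tau,i}>\ell$. So exactly one other coordinate $j$ exceeds $\ell$, and $Y_{\tau,j}=L+O(\ell)$. Call this a *switch from $i$ to $j$*. Let $p_{ij}$ be its unconditional probability, and let $\bar p=\sum_{i\ne j}p_{ij}$.

*Barriers.* We adapt the classical scale function of a diffusion. Fix $j\ne i$, put $u=m_{t_0,j}-m_{t_0,i}$, and set

$$\kappa_\pm(x)=\frac{2\big(u\pm(C_1\omega\delta+\delta^{3/2})\big)}{\hat v_{ij}(x)}\pm\frac{5\delta}{v_0}\,\mathbf 1\big\{\min(|x|,|x-L/2|)\le2d\ell\big\}.$$

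Let $s_\pm$ be the $C^1$ solution of $s''=-\kappa_\pm s'$ with $s(0)=0$ and $s(L)=1$. Since $|\kappa_\pm|\le C\delta$ and $L\ge1/\delta$, on $[-2d\ell,L+2d\ell]$ we have

$$0<s_\pm'\le C\delta,\qquad s_\pm(x)=s_\pm'(0)x+O(\delta^2x^2).$$

The indicator term changes $s'_\pm(0)$ by a factor $1+O(\delta\ell)$. As $\rho_{ij}$ is Lipschitz,

$$s_\pm'(0)=\rho_{ij}(u)+O(\omega\delta+\delta^{3/2}). \tag{13}$$

We claim that, up to $\tau$, $s_+(Y_j)$ is a supermartingale and $s_-(Y_j)$ is a submartingale. By Taylor's formula,

$$\Delta s_\pm(Y_j)=s_\pm'(Y_j)\big[\Delta y_j-\tfrac12\tilde\kappa(\Delta y_j)^2\big],$$

where, up to $O(\delta^2)$, $\tilde\kappa$ lies between the extreme values of $\kappa_\pm$ on $[Y_j-B,Y_j+B]$. Put $\chi=\pi_j(1-\pi_j)$.

If $Y_j$ is within $d\ell$ of $0$ or $L/2$, the indicator term gives the claim, since $|\mathbb E_t\Delta y_j|\le\delta\chi$ and $\mathbb E_t(\Delta y_j)^2\ge v_0\chi$.

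Otherwise $Y_i,Y_j>2\ell$, all other coordinates lie in $[-\ell,\ell]$, and $|Y_i-Y_j|\ge\ell$. Moreover $Y_j<Y_i$ exactly when $Y_j<L/2$. Then (7) and (8) give

$$\mathbb E_t\Delta y_j=\chi\big(u+O(\omega\delta+\delta e^{-\ell})\big),\qquad\mathbb E_t(\Delta y_j)^2=\chi\big(\hat v_{ij}(Y_j)+O(\omega+e^{-\ell})\big).$$

The claim follows for a large constant $C_1$ and small $\delta$.

*Optional stopping.* The value $s_\pm(Y_{\tau,j})$ is always bounded. It is $1+O(\delta\ell)$ on a switch to $j$, and $O(\delta\ell)$ on any other switch.

Off the exceptional event, an agent that does not switch has the same leader at $t_0$ and $t_1$. Off that event, agents that switch contribute $O(\ell\bar p)$ to $\mu_{ij}(t_1)$. The exceptional event contributes negligibly, by Lemma C.1(i) and the Cauchy–Schwarz inequality. Using $Y_{t_1,j}=\xi_{t_1,j}-h/d$ and $\mathbb ED_t^2\le C$, we find

$$\mathbb E\big[s_\pm(Y_{\tau,j})-s_\pm(Y_{t_0,j});\ \Lambda_{t_0}=i,\ D_{t_0}\le\ell\big]=p_{ij}-s'_\pm(0)a_{ij}+O_H(\delta\ell\bar p+\delta^2).$$

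The left side is nonpositive for $s_+$ and nonnegative for $s_-$. Summing the resulting upper bounds gives $\bar p=O_H(\delta)$. Then (13) yields

$$p_{ij}=[\rho_{ij}(u)+O(\omega\delta)]a_{ij}+O_H(\delta^{3/2}).$$

*Switches persist.* By (7) and (8), $e^{C_2\delta y_j}$ is a submartingale for a large constant $C_2$. After a switch to $j$, the process

$$1-\exp\big(C_2\delta(Y_j-L-2d\ell)\big),$$

stopped at the first bad time, is therefore a nonnegative supermartingale. It starts at $O(\delta\ell)$. Off the exceptional event, it ends above $1-e^{-C_2}$ unless $\Lambda_{t_1}=j$. Hence $\mathbb P(\Lambda_{t_0}=i,\Lambda_{t_1}=j)=p_{ij}+O_H(\delta^{3/2})$, which proves (12). ∎

## D PROOFS OF THEOREMS 4.2–4.4

For a Lévy process $\mathcal X$ starting at zero and $x>0$, the *Lamperti transform* started at $x$ is the process that equals $xe^{\mathcal X(a)}$ at time $\int_0^axe^{\mathcal X(a')}da'$. It is self-similar of index one. We use the following case of a theorem of Chaumont, Kyprianou, Pardo and Rivero [5, Theorem 4 and Remark 3].

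**Lemma D.1.** *Let $\mathcal X$ be centred, have bounded jumps, and not be supported on a lattice. Its Lamperti transform is positive and defined for all times. As $x\downarrow0$, it converges weakly in the Skorokhod topology to a self-similar process that is almost surely positive at each positive time.*

**Lemma D.2.** *Under the hypotheses of Theorem 4.2, if $\phi_t\to\phi^*$, then every $\mu_{ij}(t)$ converges.*

*Proof.* The law of $X_t$ given $I_t=k$ tends to a law $\nu_k$ with mean $\bar m=\alpha(u^*-b)\ne0$. In particular, the environment is mild.

Start at a large time $s$ with leader $i$ and bounded $D_s$. For $j\ne i$ put

$$\zeta_j(r)=s^{-1/d}\exp(-y_{s+\lfloor rs\rfloor,j}),\qquad\Pi=\prod_{j\ne i}\zeta_j.$$

While $\zeta$ stays in a compact subset of $(0,\infty)^{d-1}$:

- action $j\ne i$ is played with probability $(1+O(1/s))/(s\zeta_j\Pi)$;
- up to $O(1/s)$, such a play multiplies $\zeta_j$ by $e^{-X}$ and leaves the other coordinates fixed;
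- a play of $i$ adds $X/(s\Pi)+O(s^{-2})$ to each coordinate.

The rescaled generators therefore converge uniformly on smooth compactly supported functions. In the limit process $\hat\zeta$, coordinate $j$ moves with velocity $\bar m/\Pi$ and is multiplied by $e^{-X}$, $X\sim\nu_j$, at rate $1/(\zeta_j\Pi)$. These coefficients are smooth, so the martingale problem is well posed up to explosion. We show next that there is no explosion. Then $\zeta\Rightarrow\hat\zeta$ whenever the starting points converge [8, Section 4.8].

In the clock $\int dr/\Pi$, the coordinates of $\hat\zeta$ are independent. Coordinate $j$ is the Lamperti transform of the Lévy process with drift $\bar m$ and unit-rate jumps $-X$, $X\sim\nu_j$. This Lévy process is centred, and it is not supported on a lattice because $\bar m\ne0$.

Divide space and the new clock by $R^{1/d}$. This divides the original time, which is the integral of $\Pi$ in the new clock, by $R$. It also sends the starting point to zero as $R\to\infty$, so Lemma D.1 applies. For the limit from zero, the integral of $\Pi$ is continuous and strictly increasing. By self-similarity it is unbounded, and it almost surely does not reach 1 at a jump time.

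It follows that the original time of $\hat\zeta$ is unbounded, so there is no explosion. It also follows that $R^{-1/d}\hat\zeta(R-1)$ converges in law, uniformly over starting points in compact sets, to a limit that does not depend on the starting point.

Now take $s=\lfloor t/R\rfloor$, let $t\to\infty$, and then let $R\to\infty$. Lemma C.1(i) makes the starting points tight. So $e^{-\xi_{t,j}}$, conditioned on $\Lambda_t=i$, converges in law. The same lemma gives uniform integrability of $\xi_{t,j}$ on that event, and $\mathbb P(\Lambda_t=i)\to\phi_i^*$. ∎

In both proofs below, we apply Lemma C.2 with

$$\delta=2\operatorname{osc}(m_{t_0})+1/L.$$

Its first hypothesis then follows from the second whenever $\omega\le1/2$.

**Proof of Theorem 4.2.** Define

$$\Gamma(g)=\sum_{i\ne j}\phi_i^*\int_{-\infty}^{g_j-g_i}q_{ij}(u)\,du.$$

Each $q_{ij}$ is positive, strictly increasing and Lipschitz. It decays exponentially at $-\infty$ and grows linearly at $+\infty$. So, modulo constants, $\Gamma$ is strictly convex, grows quadratically and has a Lipschitz gradient.

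By strict stability, $z\mapsto Az$ is a bijection from $\mathcal T$ to payoff vectors modulo constants. Equation (3) says that $\nabla\Gamma(Az^*)=0$, so it has a unique solution. Since $\partial_j\Gamma(0)=1-d\phi_j^*$, this solution is zero exactly when $\phi^*$ is uniform.

Suppose $\phi_t\to\phi^*$. Take $\hat v_k=\alpha^2\sigma_k^2$ and a small fixed $H$. By Lemma D.2, $a_{ij}=h\phi_i^*/d+o(1)$ as $t_0\to\infty$. As long as the hypotheses of Lemma C.2 hold with $\omega=1/2$, it gives

$$|\phi_{t_1}-\phi_{t_0}|\le C(H+o(1))\delta.$$

For small $H$, this verifies the hypotheses at time $t_1$. By induction on $t_1$, they hold on the whole window, and in fact with $\omega=CH+o(1)$.

Put $z_t=(\log t)(\phi_t-\phi^*)/\alpha$. Since $\rho_{ij}(u)=q_{ij}(Lu/\alpha^2)/L$ and $L\delta\le C(1+|z_{t_0}|)$, equation (12) becomes

$$z_{t_1}-z_{t_0}=\frac h{\alpha d}\nabla\Gamma(Az_{t_0})+\big(O(H^2)+o(1)\big)(1+|z_{t_0}|). \tag{14}$$

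The gradient lies in $\mathcal T$. For $t_1=\lfloor e^Ht_0\rfloor$, strict stability therefore gives

$$\Gamma(Az_{t_1})-\Gamma(Az_{t_0})\le-cH|\nabla\Gamma(Az_{t_0})|^2+\big(CH^2+o(1)\big)(1+|z_{t_0}|)^2.$$

Fix $\varepsilon>0$. By convexity and quadratic growth, $|\nabla\Gamma(Az)|\ge c_\varepsilon(1+|z|)$ when $|z-z^*|\ge\varepsilon$. Choose $H$ small in terms of $\varepsilon$. Then $\Gamma(Az)$ falls by a fixed amount in every late window that starts outside this ball. By (14), a late window that starts inside the ball stays within $2\varepsilon$ of $z^*$.

Hence the window endpoints eventually satisfy $\Gamma(Az)\le\max_{|z'-z^*|\le2\varepsilon}\Gamma(Az')$. By (14), intermediate values differ from them by $O(H)$. Letting $\varepsilon$ and $H$ tend to zero proves $z_t\to z^*$. The final assertion follows from Theorem 4.1. ∎

**Proof of Theorem 4.3.** Take $\hat v_k=\alpha^2\sigma^2$. For small $\beta$, the environment is mild from time zero, with constants independent of $\beta$, and $|v_t-\hat v|\le C\beta$. Direct integration gives $\rho_{ij}(\alpha\beta u)=\theta\psi_{\theta L}(u)$.

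Fix $H\ge1$, and let $\beta$ and $1/L$ be small in terms of $H$. While its hypotheses hold, Lemma C.2 gives $|\phi_{t_1}-\phi_{t_0}|\le C_H\delta$, and hence $\operatorname{osc}(m_{t_1}-m_{t_0})\le C_H\beta\delta$. By induction on $t_1$, they hold on the whole window with $\omega=C_H\beta$. Since $|\mu_{ij}|\le C$, we obtain, for $h\le H$,

$$|\phi_{t_1}-\phi_{t_0}-\theta hF_{\theta L}(\phi_{t_0})|\le C\big(\beta\operatorname{osc}(A\phi_{t_0})+1/L\big), \tag{15}$$

with $C$ independent of $H$.

For $\theta L\ge s_0$, this is an Euler scheme for (6) with step about $\theta H$ and error $O(\beta)$ per step. The field is Lipschitz in $(s,x)$ for $s\ge s_0$. By Gronwall's inequality, the error over a duration $S$ is at most $C_{s_0,S}(1/H+\beta H)$. Choosing $H$ large and then $\beta$ small proves (i).

For (ii), let $\bar x$ be the uniform vector. Since $0\le\psi_s'\le1$, we can write $F_s(x)=(\bar x-x)/s+G_s(x)$, where $G_s$ is bounded and Lipschitz uniformly in $s$. Thus $(s(x-\bar x))'=sG_s(x)$, and any two solutions in $\mathcal P$ satisfy

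$$|x(s)-\tilde x(s)|\le\frac{s_0}se^{Cs}\,|x(s_0)-\tilde x(s_0)|\qquad(s\ge s_0).$$

Letting $s_0\to0$ gives existence and uniqueness on $(0,\infty)$, and $|x(s)-\bar x|\le Cs$. Combining the same estimate with (i) gives the stated limit. ∎

**Proof of Theorem 4.4.** Hofbauer and Sandholm [9] prove that, in every stable game, $\mathrm{NE}$ is globally asymptotically stable under the Smith dynamic. By compactness, for each $\varepsilon>0$ there is an $S$ such that all Smith trajectories are within $\varepsilon$ of $\mathrm{NE}$ at time $S$. The field $F_s$ is within $C/s$ of the Smith field. Applying Theorem 4.3(i) to the interval of length $S$ that ends at $\theta\log t$ proves (i).

For (ii), put $z=\phi-\phi^*$ and

$$\Gamma_0(g)=\tfrac12\sum_{i\ne j}\phi_i^*(g_j-g_i)_+^2,\qquad\Psi(z)=\sqrt{\Gamma_0(Az)}.$$

The function $\Psi$ is Lipschitz, and $\Psi(z)\asymp|\nabla\Gamma_0(Az)|\asymp|z|$ on $\mathcal T$. Also

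$$F_s(\phi)=\tfrac1d\nabla\Gamma_0(Az)+O(|z|^2+1/s).$$

Strict stability gives $\Psi(z+a\nabla\Gamma_0(Az))\le(1-ca)\Psi(z)$ for small $a>0$. So (15), with $t_1=\lfloor e^Ht_0\rfloor$, yields

$$\Psi(z_{t_1})\le\big(1-c\theta H+C\beta+C\theta H|z_{t_0}|\big)\Psi(z_{t_0})+CH/\log t_0.$$

Recall that $\theta$ is a fixed multiple of $\beta$. Fix $H$ large, and then take $\beta$ so small that, by (i), $|z_t|$ is eventually small. The factor in brackets is then at most $1-c\theta H/2$. Hence $\Psi\to0$ along window endpoints, and by (15) at all times. Finally, if $b\ne0$, then $b\ne\beta u^*$ for small $\beta$, so Theorem 4.2 applies. ∎
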